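# On $n\times n$ MIMO Gaussian Channels with a Small Peak-Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a real Gaussian channel with $n\ge2$ transmit and receive antennas, singular values $r_1\ge\dots\ge r_n>0$, and a peak-power constraint. At low power the optimal input lies on the surface of an ellipsoid. If $r_n<r_1\le r_0(n)$, we show that its support has dimension at most $n-2$. If, in addition, there are only two distinct singular values, the support consists of finitely many products of spheres.

Next, let all singular values approach a number $r>0$ below the single-sphere threshold $\bar r_n>\sqrt n$, with $\epsilon=r_1-r_n>0$. The support then has at least $c\,\epsilon^{-(n-1)/2}$ points. For $r$ outside a set of Hausdorff dimension zero, its largest hole has radius $\Theta(\sqrt\epsilon)$ and its $(n-2)$-dimensional measure is $O(\epsilon^{-1/2})$. For the same $r$ and two distinct singular values, as in a complex $2\times2$ channel, it consists of $\Theta(\epsilon^{-1/2})$ products of spheres.

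## I. Introduction

The capacity of a multi-input multi-output (MIMO) Gaussian channel with a peak-power constraint is
$$\max_{P_{\mathbf X}:\ \|\mathbf X\|\le1} I(\mathbf X;\mathbf H\mathbf X+\mathbf Z),\tag{1}$$
where $\mathbf Z$ is standard normal and independent of $\mathbf X$. We take $\mathbf H\in\mathbb R^{n\times n}$ fixed and invertible, with $n\ge2$. Dytso, Barletta and Kramer [1] studied the support of the optimal input for $n=2$. They asked what happens with more antennas, and how fast the support grows as the singular values merge. We address these questions at low power.

### A. Problem Reformulation

Let $r_1\ge\dots\ge r_n$ be the singular values of $\mathbf H$, and let $\Lambda=\operatorname{diag}(r_1,\dots,r_n)$. As in [1, App. A], the singular value decomposition turns (1) into
$$\mathsf C=\max_{P_{\mathbf X}:\ \mathbf X\in\mathcal E}I(\mathbf X;\mathbf X+\mathbf Z),\qquad \mathcal E=\{\Lambda\omega:\|\omega\|\le1\}.\tag{2}$$
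If $\mathcal E$ is a small ball, the optimal input fills its boundary. We ask how much of the boundary remains in use when the ball is deformed.

### B. Literature Review

The optimal scalar input has finite support [2], whose size is studied in [6]–[9]. For equal singular values, the support consists of concentric spheres [3], [4]. The range in which one sphere suffices is found in [5]. For general matrices, the support is known to be a thin subset of $\mathbb R^n$ [10]–[12], but this does not prevent it from being all of $\partial\mathcal E$.

The closest result is [1, Thm. 3], which states that the support is finite if $n=2$ and $r_2<r_1<\sqrt2$. A similar statement for constant-envelope $2\times2$ signaling appears in [13]. Neither bounds the number of points.

We borrow several ideas. Counting support points as zeros of an analytic function follows [6], and the passage to Hausdorff measure follows [15]. The lower bound ends with a moment-rank argument as in [7], [14]. Comparing a power series with a majorant at a point of contact comes from Wiman–Valiron theory [16].

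### C. Outline and Contributions

Sec. II states three theorems, each for every $n\ge2$.

- Theorem 1 treats all non-isotropic channels at sufficiently small power.
- Theorem 2 bounds the support from below near a sphere of radius $r<\bar r_n$.
- Theorem 3 gives upper bounds for all such $r$ outside a set of dimension zero.

Sec. III proves the theorems from lemmas established in the appendices. Sec. IV lists what remains open.

### D. Notation

The unit sphere of $\mathbb R^n$ is $\mathbb S$, and $\mathrm d\omega$ is its uniform probability measure. The product $z\cdot z'$ on $\mathbb C^n$ is bilinear. We write $\mathcal H^k$ for Hausdorff measure, $(a)_k$ for the rising factorial, and $\lambda=n/2-1$. Positive constants $c,C$ may depend on $n$ and change between lines.

A homogeneous polynomial $f=\sum f_\iota z^\iota$ of degree $k$ has Bombieri norm given by $\|f\|^2=\sum|f_\iota|^2\iota!/k!$. This norm is submultiplicative, and
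$$|f(z)|\le\|f\|\|z\|^k,\qquad \|f\|\le C^k\max_{\mathbb S}|f|.$$

## II. Main Results

### A. Karush–Kuhn–Tucker (KKT) Conditions

Let $\mathsf D(x)=\mathsf D(P_{\mathbf Y|\mathbf X}(\cdot|x)\,\|\,P_{\mathbf Y})$, where $\mathbf Y=\mathbf X+\mathbf Z$.

**Lemma 1** ([10]). *The optimal input $P_{\mathbf X^\star}$ is unique. An input is optimal if and only if its support consists of maximizers of $\mathsf D$ on $\mathcal E$. The maximum is then $\mathsf C$.*

We work with the normalized support $\mathcal S=\Lambda^{-1}\operatorname{supp}(P_{\mathbf X^\star})$.

### B. When Does the Support Lie on the Ellipsoid?

Let $\mathsf D_r$ correspond to the uniform input on the sphere of radius $r$. Let $\bar r_n$ be the smallest $r>0$ with $\mathsf D_r(0)=\mathsf D_r(re_1)$. This is the single-sphere threshold of [5]. One has $\bar r_2\approx2.4$ and $\lim\bar r_n/\sqrt n\approx1.86$.

**Lemma 2.** *We have $\mathcal S\subseteq\mathbb S$ if $r_1<\sqrt n$. The same holds if all singular values are sufficiently close to a given $r\in(0,\bar r_n)$.*

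*Proof.* As in [1, Lemma 2],
$$\nabla^2\mathsf D(x)=n-\mathbb E\operatorname{Tr}\operatorname{Var}(\mathbf X\mid\mathbf Y=x+\mathbf Z).\tag{3}$$
This is positive when $r_1<\sqrt n$, which excludes interior maxima.

For $\mathsf D_r$, the right side is $n-r^2+\mathbb E\|\mathbb E[\mathbf X\mid\mathbf Y=x+\mathbf Z]\|^2$. In particular, $\bar r_n>\sqrt n$. This expression increases strictly with $\|x\|$, so the radial derivative of $\mathsf D_r$ stays positive once it is positive. For $r<\bar r_n$ we have $\mathsf D_r(0)<\mathsf D_r(re_1)$. Hence $\mathsf D_r$ is maximized over the ball only on the boundary, where its gradient is nonzero.

As $\Lambda\to r\mathbf I$, continuity of mutual information and uniqueness give weak convergence of the optimal inputs. Thus $\mathsf D\to\mathsf D_r$ locally in $C^1$. Interior support points would accumulate at a maximizer of $\mathsf D_r$ with zero gradient, and there is none. ∎

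### C. Symmetry

By uniqueness, $P_{\mathbf X^\star}$ is invariant under every orthogonal map that commutes with $\Lambda$.

Call the channel *two-level* if it has exactly two distinct singular values, and split $\omega=(\omega',\omega'')$ accordingly. Then $\mathcal S\cap\mathbb S$ is a union of *shells*
$$\{\|\omega'\|=\cos\theta,\ \|\omega''\|=\sin\theta\}.$$
Let $N$ be their number. For $n=2$, a shell has two or four points. A non-isotropic complex $2\times2$ channel is two-level with $n=4$, and its shells are tori or circles.

### D. On the Structure of $P_{\mathbf X^\star}$

**Theorem 1.** *For every $n\ge2$ there is $r_0>0$ with the following property. If $0<r_n<r_1\le r_0$, then $\mathcal S$ lies in a proper real-analytic subset of $\mathbb S$, and $\mathcal H^{n-2}(\mathcal S)<\infty$. If the channel is also two-level, then $N<\infty$.*

*Proof.* See Sec. III-B. ∎

### E. How Large Is the Support?

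Let $\epsilon=r_1-r_n$. Let $\operatorname{gap}(\mathcal S)$ be the radius of the largest open cap of $\mathbb S$ that misses $\mathcal S$.

**Theorem 2.** *For every $n\ge2$ and $r\in(0,\bar r_n)$ there are $c,C>0$ such that $r-c\le r_n<r_1\le r+c$ implies*
$$\operatorname{gap}(\mathcal S)\le C\sqrt\epsilon,\qquad|\mathcal S|\ge c\,\epsilon^{-(n-1)/2}.\tag{4}$$
*If the channel is also two-level, then $N\ge c\,\epsilon^{-1/2}$.*

*Proof.* See Sec. III-C. ∎

**Theorem 3.** *For every $n\ge2$ there is a set $\mathcal X_n$ of Hausdorff dimension zero, bounded away from $0$, with the following property. For $r\in(0,\bar r_n)\setminus\mathcal X_n$ there are $c,C>0$ such that $r-c\le r_n<r_1\le r+c$ implies*
$$\operatorname{gap}(\mathcal S)\ge c\sqrt\epsilon,\qquad\mathcal H^{n-2}(\mathcal S)\le C\epsilon^{-1/2}.\tag{5}$$
*If the channel is also two-level, then $N\le C\epsilon^{-1/2}$.*

*Proof.* See Sec. III-D. ∎

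*Remark 1.* For a two-level channel, the gap bound in (4) gives at least $c\,\epsilon^{-1/2}$ shells with $\theta\in[\pi/6,\pi/3]$. Hence the dimension $n-2$ and both orders in (5) are sharp.

*Remark 2.* We do not use [1, Thm. 3]. Its proof continues $x\mapsto\mathbb E K(\mathbf Z+x)$, where $K$ is a cumulant generating function, by substituting complex $x$. This fails beyond the zeros of $e^K$. For $K=\log\cosh$, the true continuation has size of order $e^{u^2/2-\pi u/2}/u$ at $x=iu$. Our proofs estimate the contribution of such zeros.

## III. Proofs

### A. Ancillary Results

Assume $r_n<r_1$ and $\mathcal S\subseteq\mathbb S$. For an output $y$, put
$$\alpha=r_1^{-2}+r_n^{-2},\quad\beta=\tfrac12(r_n^{-2}-r_1^{-2}),\quad v=\tfrac12\Lambda y,\quad t=v\cdot v,\quad z=\sqrt\beta\,v.\tag{6}$$
Then $Q:=\|y\|^2/2=\alpha t-q(z)$, where $q(z)=\sum q_jz_j^2$ and $2=q_1\ge\dots\ge q_n=-2$.

Let $\mu$ be the law of $\Lambda^{-1}\mathbf X^\star$ tilted by $e^{-\|\mathbf X^\star\|^2/2}$, as in [1, Lemma 4]. Put $M=\int e^{2\omega\cdot v}\,\mathrm d\mu(\omega)$. The output density is proportional to $e^{-Q}M$. Therefore $\mathsf D(\Lambda\omega)-\mathsf C$ equals a positive function times
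$$U(\omega)=\int_{\mathbb R^n}e^{2\omega\cdot v-Q}g\,\mathrm dv,\qquad g=Q-\mathsf c-\log M,\tag{7}$$
where $\mathsf c=\mathsf C+n/2+\log\mathbb Ee^{-\|\mathbf X^\star\|^2/2}$. The function $U$ is entire, nonpositive on $\mathbb S$, and zero on $\mathcal S$.

*Harmonic expansion.* Let $p_k$ be the degree-$k$ spherical harmonic component of $\mu$, viewed as a homogeneous polynomial. Let $B_k(t)={}_0F_1(;k+n/2;t)$. The Funk–Hecke formula gives
$$M=B_0(t)+\sum_{k\ge1}B_k(t)A_k(z),\qquad A_k=\frac{p_k}{(n/2)_k\,\beta^{k/2}}.\tag{8}$$
Write $A=\sum_{k\ge1}A_k$. Since $\mu$ is a probability measure,
$$\|A_k\|\le(C/\sqrt\beta)^k/k!.\tag{9}$$

Let $\mathbb E_J$ denote expectation over $t$, with $\alpha t\sim\mathrm{Gamma}(J+n/2,1)$. Let $\Pi_Jf$ be the degree-$J$ harmonic component of $f$ on the sphere $z\cdot z=\beta t$, written as a homogeneous polynomial in $z$. The same formula gives, on $\mathbb S$,
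$$U=\Big(\frac\pi\alpha\Big)^{n/2}\sum_{J\ge0}\Big(\frac{\sqrt\beta}\alpha\Big)^JU_J,\qquad U_J=\mathbb E_J[B_J\,\Pi_J(e^qg)].\tag{10}$$
A homogeneous polynomial decomposes as $f_k=\sum_l(z\cdot z)^l\pi_{k-2l}f_k$, with each $\pi_Jf_k$ harmonic. For a power series $f=\sum f_k$,
$$\Pi_Jf=\sum_{l\ge0}(\beta t)^l\,\pi_Jf_{J+2l}.\tag{11}$$
This also defines $U_J$ when $\beta=0$.

From now on, $\xi=(e-ie')/2$, where $e,e'$ is a real orthonormal pair. Then $\xi\cdot\xi=0$ and $|q(\xi)|\le1$. For $\xi_0=(e_1-ie_n)/2$ we have $q(\xi_0)=1$.

**Lemma 3.** *Fix $\alpha_1>0$ and let $\alpha\ge\alpha_1$.*

*(a) For $\beta=0$, the equations $U_J=0$, $J\ge0$, have a unique solution $(\mathsf c,A)$. It satisfies $|\mathsf c|\le C$ and $\|A_k\|\le C^k$. Moreover, $A(w\xi)=a_\alpha(w\sqrt{q(\xi)})$ for an even real series $a_\alpha(w)=\sum a_k(\alpha)w^k$ that does not depend on $q$.*

*(b) As $\alpha\to\infty$, $a_\alpha\to e^{w^2}-1$ coefficientwise. Each compact interval in $(0,\infty)$ has a complex neighborhood on which the $a_k$ are holomorphic and $|a_k|\le C^k$.*

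*(c) For optimal inputs with small $\beta$, we have $|\mathsf c|\le C$ and $\|A_k\|\le C^k$ for all $k$. For fixed $k$, $A_k(\xi)-a_k(\alpha)q(\xi)^{k/2}\to0$ uniformly as $\beta\to0$.*

*Proof.* See Appendix A. ∎

A *configuration* is a tuple $(\alpha,\beta,q,\mathsf c,A)$ that comes either from an optimal input or from part (a). In the second case we call it a *limit configuration*. Let $R_\alpha$ be the radius of convergence of $a_\alpha$. Put $R_A=R_\alpha$ for a limit configuration and $R_A=\infty$ otherwise.

*Contour form.* Fix $\xi$, and let $p$ be the component of $v$ orthogonal to $e,e'$. Set
$$\tilde w=\frac{\beta(t-p\cdot p)}w,\qquad z=w\xi+\tilde w\bar\xi+\sqrt\beta\,p,\qquad S=\frac{(t-p\cdot p)\zeta}w-\alpha t.\tag{12}$$
With $\zeta=\sqrt\beta e^{i\theta}$, polar coordinates show that $U(e\cos\theta+e'\sin\theta)$ equals
$$U_\xi(\zeta)=\int_0^\infty\!\!\int_{\|p\|^2\le t}\oint e^{S}e^{w/\zeta+q(z)}g\,\frac{\mathrm dw}{2iw}\,\mathrm dp\,\mathrm dt,\tag{13}$$
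where the circle is $|w|^2=\beta(t-\|p\|^2)$. For $n=2$ there is no $p$. The coefficient of $\zeta^J$, $J\ge0$, is
$$\frac1{J!}\iint\oint\Big(\frac{t-\|p\|^2}w\Big)^J{}_0F_1(;J+1;t-\|p\|^2)\,e^{q-\alpha t}g\,\frac{\mathrm dw}{2iw}\,\mathrm dp\,\mathrm dt.\tag{14}$$

For $\beta=0$, define $U_\xi$ by (13), using a small fixed circle and small $\zeta\ne0$. Negative powers of $\zeta$ are then absent. Integrating over $p$ reduces (14) to $(\pi/\alpha)^{n/2}\alpha^{-J}U_J(\xi)$. Hence $U_\xi\equiv0$ for every limit configuration.

*Growth of $A$.* Let $\mathcal M(\varrho)$ be the maximum of $|A(w\xi)|$ over all $\xi$ and $|w|\le\varrho$. The next two lemmas treat the cases in which $\mathcal M$ does and does not stay bounded. Sequence indices are suppressed, and "$\beta\to0$" allows $\beta=0$.

**Lemma 4.** *Consider configurations with $R_A=\infty$, $\alpha\to\infty$ and $\beta\to0$. If $\mathcal M(\varrho)$ stays bounded for each $\varrho$, then eventually $U_{\xi_0}\not\equiv0$.*

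*Proof.* See Appendix C. ∎

**Definition 1.** For $b\ge1$ and $\gamma\in\{1,2\}$, let $h(\delta)=\delta+\frac34\delta^2$ and $\Psi(\delta)=b\,h(\delta)^{-\gamma}$. Let $R\le R_A$ be maximal subject to
$$\log\mathcal M(Re^{-\delta})\le\Psi(\delta)\qquad(\delta>0).\tag{15}$$
If $R<R_A$, then equality holds at some $\delta=d$, since otherwise $R$ could be increased. We call this a *contact*, and put $\ell=\Psi(d)$ and $\nu=-\Psi'(d)$.

Under the bounds of Lemma 3, $\mathcal M\le1$ near $0$, so $Re^{-d}\ge c$. Thus $d$ is bounded whenever $R$ is.

**Definition 2.** Let $\mathcal U(\varrho)$ be the maximum of $|U(e\cos\theta+e'\sin\theta)|$ over orthonormal pairs and $|\operatorname{Im}\theta|\le\varrho$. Put $\operatorname{ind}U=1+\log(\mathcal U(1)/\mathcal U(0))$, with value $\infty$ if $U$ vanishes on $\mathbb S$.

By the three-circles theorem, $\log\mathcal U$ is convex.

**Lemma 5.** *Consider configurations with $\alpha\ge\alpha_1$ and contacts satisfying $R=O(1)$, $b\to\infty$, $d\to0$ and $b^8\beta\to0$. Assume either*

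1. *$\gamma=2$; or*
2. *$\gamma=1$, $\alpha=O(1)$, $bd=O(1)$, and $\alpha b/4$ is an integer.*

*Then, along a subsequence, $\beta>0$, $\nu\le C\beta^{-1/2}$ and $\operatorname{ind}U\le C\alpha\ell^2$.*

*Proof.* See Appendix D. ∎

**Lemma 6.** *If $I=\operatorname{ind}U<\infty$, then $\operatorname{gap}(\mathcal S)\ge c/I$ and $\mathcal H^{n-2}(\mathcal S)\le CI$. For a two-level channel, $N\le CI$.*

*Proof.* Let $\omega_0$ maximize $|U|$ on $\mathbb S$. Convexity gives $\mathcal U(1/I)\le3\,\mathcal U(0)$. By Cauchy's estimate, $U$ has no zero within distance $c/I$ of $\omega_0$.

Put $\phi=\log(\mathcal U(1)/|U|)$. Apply the Poisson–Jensen formula in the strip $|\operatorname{Im}\theta|<1$. On any great circle through $\omega$, both the number of zeros of $U$ and the integral of $\phi$ are at most $C\phi(\omega)$. In the two-level case, some great circle through $\omega_0$ meets every shell, so $N\le CI$.

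In general, polar coordinates about $\omega_0$ give $\int\phi\,\mathrm d\omega\le CI$. A random great circle therefore contains at most $CI$ zeros on average. Crofton's formula, applied to the analytic zero set of $U$, completes the proof. ∎

### B. Proof of Theorem 1

We first prove the following claim.

$(*)$ *No sequence of configurations with $R_A=\infty$, $\alpha\to\infty$ and $\beta\to0$ has $U_\xi\equiv0$ for all $\xi$.*

Pass to a subsequence on which $\mathcal M(\varrho)$ converges in $[0,\infty]$ for each rational $\varrho$. Let $R_\infty$ be the supremum of the radii with a finite limit. If $R_\infty=\infty$, apply Lemma 4.

Otherwise take $\gamma=2$. For fixed $b$, (15) gives $\limsup R\le R_\infty$. Let $b\to\infty$ so slowly that this persists and $b^8\beta\to0$. Since $d$ is bounded, $\ell\to\infty$. Hence $\liminf Re^{-d}\ge R_\infty$, and so $d\to0$. Lemma 5 now proves $(*)$.

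By Lemmas 2 and 6, it suffices to rule out a sequence of channels with $r_n<r_1\to0$ and $U\equiv0$ on $\mathbb S$. By $(*)$, we may assume $\beta\ge c$.

Let $K(v)=\log\int e^{\omega\cdot v}\,\mathrm d\mu$. Each derivative of $K$ of positive order is bounded on $\mathbb R^n$, uniformly in $\mu$. For $\omega=e_1\cos\theta+e_n\sin\theta$, constancy of $\mathsf D(\Lambda\omega)$ reads
$$\mathbb EK(\Lambda^2\omega+\Lambda\mathbf Z)=\text{const}+\tfrac14(r_1^2-r_n^2)\cos2\theta .$$
By Taylor's formula, the coefficient of $e^{ik\theta}$ on the left is
$$\frac1{k!}\,\mathbb E\big[(\Lambda^2\xi_0\cdot\nabla)^kK(\Lambda\mathbf Z)\big]+O(r_1^{2k+2}).$$
The case $k=2$ gives $r_1^2-r_n^2=O(r_1^4)$. So $\Lambda/r_1\to\mathbf I$, and along a subsequence $\beta\to\beta_0\in(0,\infty)$ and $\mu\to\mu_0$. Divide the $k$th identity by $r_1^{2k}$ and pass to the limit. This determines every cumulant of $\mu_0$ in the direction $\xi_0$, and gives
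$$\int e^{w\,\xi_0\cdot\omega}\,\mathrm d\mu_0(\omega)=e^{\beta_0w^2/4}.$$
The left side is at most $e^{|w|}$ in modulus, a contradiction. ∎

### C. Proof of Theorem 2

Here $\beta\asymp\epsilon$. By (8) and Lemma 3(c), $|p_k|\le(Ck\sqrt\beta)^k$ on $\mathbb S$. This is at most $4^{-k}$ for $k\le K=\lfloor c\beta^{-1/2}\rfloor$. Thus every polynomial $P$ of degree at most $K$ that is nonnegative on $\mathbb S$ satisfies
$$\tfrac23\int P\,\mathrm d\omega\le\int P\,\mathrm d\mu\le\tfrac43\int P\,\mathrm d\omega.\tag{16}$$
Applied to squares, (16) shows that a polynomial of degree at most $K/2$ that vanishes on $\mathcal S$ vanishes on $\mathbb S$. A dimension count gives $|\mathcal S|\ge cK^{n-1}$. Since $N$ shells form the zero set in $\mathbb S$ of a polynomial of degree $2N$, we also get $N>K/4$.

Finally, let $\phi$ be the distance to any given point of $\mathbb S$. Take the Jackson kernel $P=(\sin(j\phi/2)/\sin(\phi/2))^{4n}$ with $j=\lfloor K/2n\rfloor$. It satisfies $\int(1-\cos\phi)P\,\mathrm d\omega\le CK^{-2}\int P\,\mathrm d\omega$. By (16), the same holds for $\mu$. Hence $\phi\le C/K$ somewhere on $\mathcal S$. ∎

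### D. Proof of Theorem 3

Let $\mathcal X_n=\{r:R_{2/r^2}=\infty\}$. By $(*)$, $R_\alpha<\infty$ for all large $\alpha$. So $\mathcal X_n$ is bounded away from $0$.

Take a compact interval containing one such $\alpha$. By Lemma 3(b), the functions $k^{-1}\log|a_k|$ are subharmonic and uniformly bounded above on a connected neighborhood of the interval. A subsequence is bounded below at that one point. It is therefore bounded in $L^1_{\rm loc}$ [19, Thm. 4.1.9], and its Riesz masses are locally bounded.

By the Riesz decomposition, this subsequence has bounded integrals against any probability measure on the interval whose logarithmic potential is locally bounded. Fatou's lemma gives $R_\alpha<\infty$ almost everywhere for each such measure. By Frostman's lemma, $\mathcal X_n$ has dimension zero.

Fix $r\in(0,\bar r_n)\setminus\mathcal X_n$ and put $\alpha_0=2/r^2$. We claim that, for some $b_0$,
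$$\log|a_{\alpha_0}(w)|\le b_0\,h\big(\log(R_{\alpha_0}/|w|)\big)^{-2}\qquad(0<|w|<R_{\alpha_0}).\tag{17}$$
Otherwise a limit configuration with $\alpha=\alpha_0$ has a contact with $\gamma=2$ for every $b$. As $b\to\infty$ we get $\ell\to\infty$, so $Re^{-d}\to R_{\alpha_0}$ and $d\to0$. This contradicts Lemma 5, because $\beta=0$.

By Lemma 6, it remains to show that $\operatorname{ind}U=O(\beta^{-1/2})$. Suppose instead that $\sqrt\beta\operatorname{ind}U\to\infty$ along a sequence $\Lambda\to r\mathbf I$. Take $\gamma=1$ and $b=4k_0/\alpha$, with $k_0$ a fixed large integer.

Since $A(w\xi_0)\to a_{\alpha_0}(w)$ coefficientwise, (15) gives $\limsup R\le R_{\alpha_0}$. Suppose that $d\to d'>0$ along a subsequence, and let $\xi$ be the direction of contact. By Montel's theorem and Lemma 3(c), a further subsequence of $A(w\xi)$ converges to $a_{\alpha_0}(\chi w)$, with $|\chi|\le1$, locally uniformly in $|w|<\lim R$. Then (17) gives $\lim b/h(d')\le b_0/h(d')^2$. In all cases, therefore, $\limsup bd\le b_0$.

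Now let $k_0\to\infty$ so slowly that $R$ and $bd$ stay bounded, $b^8\beta\to0$, and $b=o(\sqrt\beta\operatorname{ind}U)$. Since $\ell^2\le b\nu$, Lemma 5 gives $\operatorname{ind}U\le Cb\beta^{-1/2}$ along a subsequence. This is a contradiction. ∎

## IV. Discussion and Conclusion

At sufficiently small power, any departure from isotropy removes at least one dimension from the support, for any number of antennas. Near a sphere of non-exceptional radius $r<\bar r_n$, the largest hole has radius of order $\sqrt\epsilon$. The reason is that a solution with full support would have harmonics growing roughly like $k!\,(C\epsilon)^{k/2}$. A probability measure can follow these only up to $k\asymp\epsilon^{-1/2}$.

Three questions remain.

- With three or more distinct singular values, we have not shown that the support is finite.
- We do not know whether $\mathcal X_n$ is empty.
- The constant $r_0$ is not explicit. For $n=2$, our proofs give finiteness at small power and near circles of non-exceptional radius below $\bar r_2$, but not on the whole range $r_2<r_1<\sqrt2$ stated in [1].

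## Appendix A: Proof of Lemma 3

*Bessel estimates.* Let $\mathsf k_t$ be the measure on $[0,\infty)$ with $\mathsf k_t[0,s]={}_0F_1(;1;ts)$. It has a unit atom at $0$. Termwise integration gives Vekua's formula [17]
$$B_k(t)=\int_{[0,1]}(1-s)^{k+\lambda}\,\mathrm d\mathsf k_t(s).\tag{18}$$
For $t\ge0$, the ratios $\bar B_k=B_k/B_0$ are thus moments of a probability measure on $[0,1]$. Hence $\bar B_k\bar B_l\le\bar B_{k+l}\le1$. The series also gives $1\le B_k\le e^{t/(k+n/2)}$.

By Poisson's integral, $B_k(t)$ is an average of $e^{2x\sqrt t}$ over $x\in[-1,1]$. So $\log B_k$ is $2$-Lipschitz in $\sqrt t\ge0$, and $|B_k(t)|\le B_k(t')$ for $t'=(\operatorname{Re}\sqrt t)^2$. In $|\arg t|\le2$, the function $B_0$ has no zeros and $B_0(t)\sim c\,t^{-(n-1)/4}e^{2\sqrt t}$. In that sector, $|B_0(t)|\asymp B_0(t')$.

Put $W_J=\mathbb E_J[B_J\bar B_J]$ and $t_J=(J+n/2)/\alpha$. The variable $\sqrt{\alpha t}-\sqrt{\alpha t_J}$ has uniformly bounded exponential moments and tends in law to $\mathcal N(0,1/4)$. It follows that $W_JB_0(t_J)\ge c$ for real $\alpha\ge\alpha_1$. It also follows that $W_JB_0(t_J)\to e^{5/(2\alpha)}$ as $J\to\infty$, locally uniformly in $|\arg\alpha|<1$.

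Hence $|W_JB_0(t_J)|\ge c$ for all $J$ on a complex neighborhood of any compact interval. There, and for real $\alpha\ge\alpha_1$, the Lipschitz bound gives
$$\mathbb E_J\big[|B_J(t)|\,\bar B_k(t')\big]\le C|W_J|B_k(t_J')\le C^{j+1}|W_J|\qquad(j\ge0,\ k+j\ge J).\tag{19}$$
When $k=0$, the final bound also holds with an extra factor $1+\alpha t$ in the expectation.

*Parts (a) and (b).* Let $E=\sum_{k\ge1}\bar B_kA_k$. The equations $U_J=0$ read
$$\mathsf c=\frac{\mathbb E_0[B_0\Pi_0(e^qg+\mathsf c)]}{W_0},\qquad A_J=\frac{\mathbb E_J[B_J\Pi_J(e^qg+E)]}{W_J}\quad(J\ge1),\tag{20}$$
where
$$e^qg+E=e^q(\alpha t-q-\mathsf c-\log B_0)-(e^q-1)\log(1+E)+E-\log(1+E).\tag{21}$$
For $\beta=0$, the first equation gives a bounded constant $\mathsf c_0$. The second expresses $A_J$ through lower degrees.

Put $\|A\|_\rho=\sum\rho^k\|A_k\|$. Each term of positive degree in (21) is a multiple of $q^j\prod_{l=1}^m\bar B_{k_l}A_{k_l}$, with $j\ge1$ or $m\ge2$. By (19), its contribution to the $\rho$-norm of the right side of (20) is at most
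$$C^{j+m+1}\rho^{2j}\prod_l\rho^{k_l}\|A_{k_l}\|.$$
If $\|A\|_\rho\le\rho$ and $\rho$ is small, these contributions sum to at most $C\rho^2\le\rho/2$. Induction on the degree proves the bounds and the holomorphy in $\alpha$.

Since $\pi_Jf_J(\xi)=f_J(\xi)$, evaluation at $w\xi$ gives a scalar recursion with $q$ replaced by $q(\xi)w^2$. This proves the stated form of $A(w\xi)$. As $\alpha\to\infty$, we have $\mathsf c_0\to n/2$, and the recursion tends to
$$[w^J]\ e^{w^2}\big(J-w^2-\log(1+a(w))\big)=0,$$
where $[w^J]$ extracts a coefficient. Its solution is $\log(1+a)=w^2$.

*Part (c).* We first construct an approximately optimal measure. The harmonic decomposition is orthogonal for the Bombieri norm. For harmonic $f$ of degree $J$,
$$\|(z\cdot z)^lf\|^2=\|f\|^2\prod_{j=1}^l\frac{4j(J+\lambda+j)}{(J+2j-1)(J+2j)}.$$
Consequently,
$$\|\pi_Jf_{J+2l}\|\le\min\{(J+1)^{l/2},\,2^{J+2l}\}\,\|f_{J+2l}\|.\tag{22}$$

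Let $K=\lfloor\rho/(8\sqrt\beta)\rfloor$. Consider pairs $(\hat{\mathsf c},\hat A)$ with $|\hat{\mathsf c}-\mathsf c_0|\le1$, where $\hat A$ is a real harmonic polynomial of degree at most $K$, without constant term, and $\|\hat A\|_\rho\le\rho$. Through (8), each $\hat A$ defines a probability measure $\hat\mu$ with density in $[2/3,4/3]$.

On this compact convex set, the right sides of (20) for $J\le K$ differ by $o(1)$ in norm from those for $\beta=0$. To see this, split the expectations.

- For $t\le\beta^{-2/3}$, we have $\beta t\sqrt{J+1}\to0$. By (11), (19) and (22), the terms with $l\ge1$ contribute $o(1)$ in total.
- For larger $t$, use $\|\Pi_Jf\|\le C^{J+1}(\beta t)^{-J/2}\max|f|$, where $|f|\le C(1+\alpha t)e^{2\beta t}$ on the real sphere. The gamma tails, for $\beta>0$ and for $\beta=0$, contribute at most $\beta^{-CK}e^{-c\beta^{-2/3}}\to0$.

Brouwer's theorem gives a pair with $\hat U_J=0$ for $J\le K$. The limiting system is triangular, so each fixed $\hat A_k$ is within $o(1)$ of the solution in (a).

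For $J>K$ we have $\|\hat U_J\|\le C^J$. This follows from (22) when $\beta t\le\rho^2/16$, and from the bound on the real sphere otherwise. By (10),
$$\max_{\mathbb S}|\hat U|\le\alpha^{-n/2}(C\sqrt\beta/\alpha)^K.$$

We now compare with the optimal input. Its constant $\mathsf c$ is bounded because $r_1$ is. Put $F=e^{\mathsf c}M$ and $\hat F=e^{\hat{\mathsf c}}\hat M$. Since $U\le0$ on $\mathbb S$ and $\int U\,\mathrm d\mu=0$,
$$\int(F-\hat F)\log\frac F{\hat F}\,e^{-Q}\mathrm dv=\int(\hat U-U)\,(e^{\mathsf c}\mathrm d\mu-e^{\hat{\mathsf c}}\mathrm d\hat\mu)\le C\max_{\mathbb S}|\hat U|.$$
The left integrand is nonnegative, and it is at least $c(F-\hat F)^2$ on $1\le\alpha t\le2$. Projecting onto degree $k$, with $A_0=\hat A_0=1$, gives
$$\|e^{\mathsf c}A_k-e^{\hat{\mathsf c}}\hat A_k\|\le C^{k+1}(\alpha/\beta)^{k/2}(C\sqrt\beta/\alpha)^{K/2}.$$
This tends to zero uniformly for $k\le K/4$. For $k>K/4$, (9) already gives $\|A_k\|\le C^k$. ∎

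## Appendix B: Tools for Deforming Contours

Let $L(z)=\max_\xi|2\bar\xi\cdot z|$ be the Lie norm. Every $z\in\mathbb C^n$ equals $w\xi+\tilde w\bar\xi$ for some $\xi,w,\tilde w$, and then $L(z)=\max(|w|,|\tilde w|)$. In particular, $\|z\|\le L(z)\le\sqrt2\|z\|$. If $z\cdot z$ is real, then $L(z)=\|\operatorname{Re}z\|+\|\operatorname{Im}z\|$.

By (8) and (18),
$$M=B_0(t)+\int_{[0,1]}A((1-s)z)(1-s)^\lambda\,\mathrm d\mathsf k_t(s).\tag{23}$$
By Lemma 3, there is $\rho_0>0$ such that $|A(z)|\le1/4$ for $L(z)\le\rho_0$. There, $|M/B_0-1|\le1/4$ for all $t\ge0$. At real points, $|\log M|\le2\sqrt t$.

On harmonic polynomials of degree $k$, consider the average over $\xi$ of the map $f\mapsto f(\xi)(2\bar\xi\cdot z)^k$. It commutes with $O(n)$ and has trace $1$. By Schur's lemma, it is the identity divided by the dimension. Together with Cauchy's estimate, this gives
$$|A(z)|\le C\eta^{-n}\mathcal M(e^\eta L(z))\qquad(0<\eta\le1).\tag{24}$$

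Next, fix real $t,p$ and enlarge the circle in (13). Then $L=L(z)$ increases from $\sqrt{\beta t}$ and satisfies $L-\beta t/L=|w|-|\tilde w|$. Equivalently, $(L-|w|)(L+|\tilde w|)=\beta\|p\|^2$. Therefore
$$\frac{t-\|p\|^2}{|w|}\le\frac{t-\|p\|^2/2}{L}.\tag{25}$$
This also holds for $\beta=0$, where $L=|w|$.

Finally, we use the following form of the saddle-point method, a consequence of the holomorphic Morse lemma [18, Sec. 2].

**(SP)** Let $\Phi$ be holomorphic near a nondegenerate critical point $x_0\in\mathbb C^k$. Suppose that $\operatorname{Re}(\Phi-\Phi(x_0))\le-c\|x-x_0\|^2$ on a small real $k$-dimensional contour through $x_0$. Let holomorphic phases $\Phi_m\to\Phi$ and amplitudes $f_m\to f$ converge uniformly near $x_0$, and let the contours converge in $C^1$. Then, as $m\to\infty$,
$$\int e^{m\Phi_m}f_m\,\mathrm dx=m^{-k/2}e^{mF_m}\big(c_\Phi f(x_0)+o(1)\big),$$
where $F_m$ is the nearby critical value and $c_\Phi\ne0$. This holds uniformly in small additional holomorphic parameters, on which the leading coefficient depends continuously.

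## Appendix C: Proof of Lemma 4

Take $\xi=\xi_0$ and $Y=-w^2$. By reflection symmetry, $M$ is a function of $Y,t,p$, and its zeros come in conjugate pairs for real $t,p$. By (24), $A$ is locally bounded on $\mathbb C^n$. Lemma 3 and (23) then give $M\to e^{-Y}(1+E)$ locally uniformly for $w\neq0$, where
$$E(Y,t)=t\int_0^1s^\lambda e^{Y(1-s^2)}\,{}_0F_1(;2;t(1-s))\,\mathrm ds.$$

*Zeros of the limit.* For small $t>0$, define $V=V(t)>0$ by $E(V,t)=1$. Write $t=t_0e^y$ and $V_0=V(t_0)$. Until $t_0$ is fixed below, asymptotics refer to $t_0\to0$, that is, $V_0\to\infty$.

Since $|E(Y,t)|\le E(\operatorname{Re}Y,t)$, every zero of $1+E$ has $\operatorname{Re}Y\ge V$. Under the weight defining $E(V,t)$, the variable $s^2$ has mean $\varepsilon=O(1/V)$ and second moment $O(V^{-2})$. Hence
$$E(V+x,t)=\exp\big((1-\varepsilon)x+O(V^{-2})\big)\qquad(|x|\le8).$$
For real $|y|\le1$, the disc $|Y|^2\le V^2+36$ therefore contains exactly two zeros $Y_0,\bar Y_0$. They are simple, and $|Y_0|^2=V^2+\pi^2+o(1)$.

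Also, $E(V_0+x,t_0e^y)\to e^{x+y}$ locally uniformly. So $Y_0(y)=V_0-y+i\pi+o(1)$ is holomorphic in $|y|\le2$. The function
$$\Phi(y)=2y-2e^y-\log Y_0(y)$$
has derivative $2-2e^y+(1+o(1))/V_0$. It thus has a nondegenerate critical point $y_*$ near $0$, with $\operatorname{Im}y_*=o(1/V_0)$. It follows that
$$\operatorname{Re}\Phi(y_*)=-2-\log V_0+o(1),\qquad\max_{[-1,1]}\operatorname{Re}\Phi\le\operatorname{Re}\Phi(y_*)+o(V_0^{-2}),\tag{26}$$
$$\arg\big(e^{2y_*}/Y_0(y_*)\big)=-(\pi+o(1))/V_0.\tag{27}$$
Now fix a sufficiently small $t_0$.

*The coefficients.* Consider (14) with $J=2j$ and $j=\lfloor\alpha t_0/2\rfloor$. Put $p=\sqrt t\,p'$ and remove the factor $(-1)^jt_0^{2j}/J!$. We compare exponential rates in $j$.

For $y\ge\log V_0$, move to $L(z)=\max(\sqrt{\beta t},\rho_0)$. By (25), the rate is at most $-e^y$. For the other $y$ with $|y|\ge1$, we have $V>V_0/2$. Moving to $|Y|=V_0/2$ gives a rate at most $-2.04-\log V_0$. Both rates are below $\operatorname{Re}\Phi(y_*)$.

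For $|y|\le1$, Hurwitz's theorem gives a zero $Y_1(y,p')\to Y_0(y)$ of $M$. Subtract $\log(1-Y/Y_1)+\log(1-Y/\bar Y_1)$ from $\log M$. What remains of the integrand extends to $|Y|^2=V^2+36$. By (26) and $\pi^2<36$, its rate is also below $\operatorname{Re}\Phi(y_*)$.

The coefficient of $Y^j$ in $-e^q\log(1-Y/Y_1)$ is $j^{-1}Y_1^{-j}(e^{-Y_0}+o(1))$, and it is holomorphic in $(y,p')$. The resulting integral $X_j$ has limiting phase $\Phi(y)+2\log(1-p'\cdot p')$. Move $y$ to the horizontal line through $y_*$ and apply (SP). Then $X_j$ has rate exactly $\operatorname{Re}\Phi(y_*)$, and the coefficient is $2\operatorname{Re}X_j+o(|X_j|)$.

Replacing $j$ by $j+1$ multiplies $X_j$ by $e^{2y_*}/Y_0(y_*)+o(1)$. By (27), the limit of this factor is not real. Hence at least one of the two coefficients is nonzero. ∎

## Appendix D: Proof of Lemma 5

We expand $\log M$ near the contact and show that its contribution to (13) cannot cancel. We pass to subsequences freely.

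Let $w_0\xi$ be the point of contact. It maximizes $|A(w\xi)|$ on its circle, and $w\partial_w\log A(w\xi)=\nu$ there. If $\beta>0$, then by (9) the terms of degree above $C\beta^{-1/2}$, and their derivatives, are negligible on that circle. Bernstein's inequality gives $\nu\le C\beta^{-1/2}$. Since $\ell^{\gamma+1}\asymp b\nu^\gamma$ and $b^8\beta\to0$, in all cases
$$\nu\sim\gamma\ell/d,\qquad\ell\le\nu\le C\ell^2,\qquad\beta\ell^2\sqrt\nu\to0.\tag{28}$$
Write $\delta=\log(R/|w|)$ and $\delta_z=\log(R/L(z))$.

### Step 1: The bound (15) near the cone $z\cdot z=0$

Apply (24) with $\eta=\min(1,\delta_z/2)$ and with $\eta=1/\nu$. This gives
$$|A(z)|\le e^{C\Psi(\delta_z)}\quad(0<\delta_z\le C),\qquad|A(z)|\le C\nu^ne^{\Psi(\delta_z)}\quad(\delta_z\ge cd).\tag{29}$$
We claim that, uniformly in $\xi$, for $\delta\asymp d$ and $|w\tilde w|\le\nu^{-1/2}$,
$$A(w\xi+\tilde w\bar\xi)=A(w\xi)+o(e^{\Psi(\delta)}).\tag{30}$$

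For complex $u$ orthogonal to $e,e'$, put $F(w,u,\varsigma)=A(w\xi+w^{-1}(\varsigma-u\cdot u)\bar\xi+u)$. Harmonicity of $A$ reads
$$4\,(w\partial_w+u\cdot\partial_u+\varsigma\partial_\varsigma+n/2)\,\partial_\varsigma F=-\nabla_u^2F.$$
Hence, for $X=(w,u,\varsigma)$,
$$\partial_\varsigma F(X)=e^{-nd/2}(\partial_\varsigma F)(e^{-d}X)-\frac14\int_{e^{-d}}^1s^\lambda(\nabla_u^2F)(sX)\,\mathrm ds.$$

Let $K_j$ be the supremum of $|F|e^{-\Psi(\delta)}$ over $cd\le\delta\le jd$, $\|u\|\le j\nu^{-1/2}$ and $|\varsigma|\le\nu^{-1/2}$. On this set $\delta_z=\delta+O(1/\nu)$. So $K_j=O(\nu^n)$ by (29), while $|F|e^{-\Psi(\delta)}=O(1)$ on $\varsigma=0$ by (15).

By (29) and Cauchy's estimate, the first term above is at most $\nu^Ce^{\Psi(\delta)-c\ell}$. In the integral, the derivatives cost a factor $C\nu$, and integrating $e^{\Psi}$ gains a factor $C/\nu$. Thus $|\partial_\varsigma F|\le C_j(1+K_{j+1})e^{\Psi(\delta)}$, and
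$$K_j\le C_j(1+\nu^{-1/2}K_{j+1}).$$
After $2n$ iterations, $K_j=O(1)$ for each fixed $j$. The bound on $\partial_\varsigma F$ now proves (30).

### Step 2: Splitting $M$

In this step, $\delta\asymp d$, $|t|\asymp\ell^2$, $|\arg t|\le1$, and $p$ is complex with $\|p\|^2\le Cd\ell^2$. For $z$ as in (12), we have $|z\cdot z|\le\nu^{-1/2}$ and
$$0\le\delta-\delta_z\le C(\beta^2\ell^4+\beta\|p\|^2).\tag{31}$$
Let $M_1$ be the part of the integral in (23) over $s\le\sqrt d$. Put $M_0=M-M_1$ and $E=M_1/M_0$.

We have $M_0/B_0\to1$. Indeed, fix a small $\eta>0$. Since $\Psi(\sqrt d)=o(\ell)$, (29) shows that $\sqrt d<s\le1-\eta$ contributes at most $e^{-c\ell}|B_0|$. The range $s>1-\eta$ contributes $O(\eta|B_0|)$, because $|\mathrm d\mathsf k_t|\le C\,\mathrm d\mathsf k_{t'}$.

To estimate $M_1$, first let $t>0$, and put $\psi(s)=\Psi(\delta-\log(1-s))$. Rescale $s$ by $d^2$ and use the implicit function theorem. The function $\psi(s)+2\sqrt{ts}$ has a critical point $\bar s\asymp d^2$. Its critical value $P(\delta,t)$ satisfies $P/\ell\to(\delta/d)^{-\gamma}$, with all derivatives in $\delta/d$ and $\log t$.

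Put $\bar\nu=-\psi'(\bar s)=\sqrt{t/\bar s}$. Since $\int_{[0,\infty)}e^{-xs}\,\mathrm d\mathsf k_t=e^{t/x}$, the measure $\mathrm d\mathbb P=e^{-\bar\nu s-t/\bar\nu}\,\mathrm d\mathsf k_t$ is a probability measure. Chernoff's bound shows that $X=\sqrt{\bar\nu}(\sqrt s-\sqrt{\bar s})$ satisfies $\mathbb P(|X|\ge x)\le2e^{-x^2}$. Taylor's formula gives
$$e^\psi\,\mathrm d\mathsf k_t=\exp\big(P+O((s+\bar s)X^2/d)\big)\,\mathrm d\mathbb P.$$
For small fixed $\eta$, uniform integrability yields $\int_{[0,\eta d]}e^\psi\,\mathrm d\mathsf k_t=e^{P+o(1)}$. The mass concentrates on $s-\bar s=o(d/\sqrt\ell)$. The range $\eta d<s\le\sqrt d$ contributes at most $e^{P-c\ell}$, even with the factor $\nu^n$ from (29).

For complex $t$, use $|\mathrm d\mathsf k_t|\le\mathrm d\mathsf k_{|t|}$. With (28), (30) and (31), we obtain
$$\log|E|\le G+o(1)+C\nu\beta\|p\|^2,\qquad G=P(\delta,|t|)-\log|B_0(t)|.\tag{32}$$

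We now choose a point where (32) is sharp. By the intermediate value theorem, there are $t_0\sim\ell^2/4$ and $\bar s$ with
$$\sqrt{\bar s}=\sqrt{t_0}\,(1-\bar s)/\nu,\qquad\ell+2\sqrt{t_0\bar s}=\log B_0(t_0).$$
Put $w_1=w_0/(1-\bar s)$, $w=w_1e^\sigma$ and $t=t_0e^\tau$. At $\sigma=\tau=0$, we have $G=0$ and $\mathrm dG=\operatorname{Re}(\nu\,\mathrm d\sigma-\nu'\mathrm d\tau)$, where $\nu'=\ell/2+O(\log\ell)$.

By (15), $A(w_0e^\sigma\xi)e^{-\nu\sigma}/A(w_0\xi)$ is bounded for $|\sigma|\le d/\sqrt\ell$. It is therefore $1+o(1)$ for $\sigma=o(d/\sqrt\ell)$. By (30) and the concentration above, the value $E_0$ of $E$ at $(w_1,t_0,p=0)$ satisfies $|E_0|\to1$.

Define
$$m=\frac{\alpha t_0}{\nu-\nu'},\qquad\Omega=m\ell,\qquad p'=p\sqrt{\alpha/m},\qquad\kappa(k)=\frac{(k-m)\sqrt\ell}m.$$
Then $m\to\infty$ and $\Omega\asymp\alpha t_0d$. The quantities $\alpha$, $t_0$ and $1/d$ are at most polynomial in $\Omega$. The last term of (32) is $o(\|p'\|^2/\sqrt\ell)$.

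The equations for $t_0$ and $\bar s$ give
$$m=\frac{\alpha\ell^2}{4\nu}\Big(1+\frac{3\ell}{2\nu}+O\Big(d^2+\frac{\log\ell}\ell\Big)\Big).$$
If $\gamma=2$, the numbers $\kappa(k)$, $k\in\mathbb N$, have spacing $\asymp1/(\alpha\sqrt b)\to0$. Let $k_0$ be the integer nearest to $m$.

If $\gamma=1$, the spacing is $\asymp(bd)^{-1/2}\ge c$. Let $k_0=\alpha b/4$. Since $\ell^2/\nu=b/(1+\frac32d)$, we get $m/k_0=1+O(d^2+\ell^{-1}\log\ell)$. This is the reason for the coefficient $\frac34$ in $h$.

In both cases, $\kappa_0:=\kappa(k_0)\to0$.

### Step 3: An upper bound and a truncation

Let $t>0$ and $T=t/t_0$. Split (23) at a constant close to $s=1$ and use (29). For $\delta_z\ge\delta_*$, with $0<\delta_*\le C$, this gives
$$|M/B_0-1|\le\tfrac14+Ce^{C\Psi(\delta_*)-c\sqrt t}.$$
Together with the bound for $L(z)\le\rho_0$, it follows that $|M/B_0-1|\le1/2$ whenever
$$\delta_z\ge\delta(t):=C_0\min(1,\,dT^{-1/(2\gamma)}),$$
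where $C_0$ is large.

Move the circle in (13) to $L(z)=\max(\sqrt{\beta t},Re^{-\delta(t)})$. For $|\zeta|\le\alpha Re^{-d/4}$, (25) gives
$$\operatorname{Re}S\le\Omega\big(CT^{1-1/(2\gamma)}-cT\big)-\alpha\|p\|^2/4.\tag{33}$$
For $\zeta$ away from $0$, the remaining factors are at most $C(1+\alpha t)e^{C\beta t}$, and $\beta t=o(\Omega T)$. Thus the deformed integral represents $U_\xi$ analytically on $0<|\zeta|\le\alpha Re^{-d/4}$, also when $\beta=0$. This argument applies to every direction $\xi$, and gives
$$|U_\xi(\zeta)|\le e^{C\Omega}\qquad(|\zeta|=\alpha Re^{-d/4}).\tag{34}$$

Return to the direction of contact, and take
$$\zeta=\frac{m\nu w_1}{t_0}\,e^{\kappa'd/\sqrt\ell},$$
where $\kappa'\to0$ is chosen in Step 6. Then
$$|\zeta|=\alpha R\,e^{-(1-1/(2\gamma)+o(1))d}.\tag{35}$$
By (33), we may restrict to $T_1\le T\le T_2$ and $\alpha\|p\|^2\le C\Omega$, with constants $0<T_1<1<T_2$, at a cost $O(e^{\Omega/4})$.

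On this range, $E\to0$ on a circle $\delta=Cd$ with $C$ large. There, $\log M=\log M_0+\log(1+E)$. Move the term $Q-\mathsf c-\log M_0$ to $\delta=d/8$, where $\operatorname{Re}S\le0$. Its contribution is polynomial in $\Omega$. Hence
$$U_\xi(\zeta)=\sum_{k\ge1}\frac{I_k}k+O(e^{\Omega/4}),\qquad I_k=\iint\oint e^S(-E)^ke^{w/\zeta+q}\,\frac{\mathrm dw}{2iw}\,\mathrm dp\,\mathrm dt.\tag{36}$$

### Step 4: Contours for $I_k$

Write $\sigma=\sigma_1+i\varphi$ and $\tau=\tau_1+i\tau_2$, with $|\varphi|\le\pi$. For $|\vartheta|\le\sqrt\ell$, define a contour $\Sigma_\vartheta$, parametrized by $(\tau_1,\varphi)$, through
$$G=\vartheta,\qquad\tau_2=-\eta_0\,\chi(\tau_1)\frac{\sin\varphi}{\sqrt{d^2+\sin^2\varphi}}.$$
Here $\eta_0>0$ is small. The smooth cutoff $\chi$ takes values in $[0,1]$, equals $1$ near $0$, and vanishes at $\log T_1$ and $\log T_2$.

For each $p$, Stokes' theorem lets us use any $\Sigma_\vartheta$ in $I_k$. The boundary circles move only within the lines $t=\text{const}$, where the form vanishes. On $\Sigma_\vartheta$ we have $|\mathrm d\sigma\wedge\mathrm d\tau|\le C\,\mathrm d\tau_1\,\mathrm d\varphi$.

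For $\kappa'=0$ and $p=0$,
$$\operatorname{Re}S=S_1-m\nu e^{\tau_1-\sigma_1}\big[\cos\tau_2\,(1-\cos\varphi)+|\sin\tau_2\sin\varphi|\big],\tag{37}$$
where $S_1=m(\nu e^{-\sigma_1}-\nu+\nu')e^{\tau_1}\cos\tau_2$. With $D=1-\sigma_1/d$, we have the smooth limits
$$S_1/\Omega\to\big(\gamma(D-1)+\tfrac12\big)e^{\tau_1}\cos\tau_2,\qquad G/\ell\to D^{-\gamma}-e^{\tau_1/2}\cos(\tau_2/2).$$
The gradient of $S_1+mG$ is exactly zero at $\sigma_1=\tau=0$. On $G=\tau_2=0$, the limit of $S_1/\Omega$ is
$$\gamma e^{(1-1/(2\gamma))\tau_1}-(\gamma-\tfrac12)e^{\tau_1},$$
which has a unique, nondegenerate maximum at $0$. Therefore, on $G=\vartheta$,
$$S_1\le m\nu'-m\vartheta+Cm\vartheta^2/\ell+\Omega(C\tau_2^2-c\tau_1^2).$$

The subtracted term in (37) is at least $c\Omega(\varphi^2+|\tau_2\sin\varphi|)/d$. For small $\eta_0$, it absorbs $C\Omega\tau_2^2$.

Put $\Delta^2=\tau_1^2+\min(1,\varphi^2/d^2)$, and let $S_*$ be the value of $S$ at $(w_1,t_0,0)$. Restoring $p$ adds at most $-\alpha\|p\|^2/2+C\Omega\varphi^2$. Restoring $\kappa'$ changes the $p$-independent part of $S-S_*$ by $O(|\kappa'|m(1+\sqrt\ell\Delta))$. Thus, on $\Sigma_\vartheta$,
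$$\operatorname{Re}(S-S_*)\le-m\vartheta+Cm\vartheta^2/\ell+o(m)-c\Omega\Delta^2-cm\|p'\|^2.\tag{38}$$

Put $\mathcal N=t_0d\,\Omega^{-1}\alpha^{-\lambda}e^{S_*}$, so that $|\mathcal N|=e^{(1/2+o(1))\Omega}$. Fix a small $\eta>0$. If $|\kappa(k)|\ge\eta$, take $\vartheta=-\eta'\sqrt\ell\operatorname{sign}(k-m)$, where $\eta'$ is a small multiple of $\eta$. Then (32) and (38) give $|I_k|\le C|\mathcal N|e^{-\eta'|k-m|\sqrt\ell/2}$. Hence
$$\sum_{|\kappa(k)|\ge\eta}|I_k|\le|\mathcal N|e^{-c_\eta m}.\tag{39}$$

### Step 5: The remaining $I_k$

Put $x=\sigma\sqrt\ell/d$ and $y=\tau\sqrt\ell$. By (32) and Montel's theorem, $Ee^{-\nu\sigma+\nu'\tau}/E_0$ converges to an entire function of $(x,y,p')$. The limit equals $1$ at the origin, and the logarithm of its modulus is at most
$$\tfrac12\gamma(\gamma+1)(\operatorname{Re}x)^2-\tfrac18\operatorname{Re}(y^2).$$
By Liouville's theorem, the limit is $\mathcal A(x)e^{-y^2/8}$. The same bound gives $\mathcal A'(0)=0$ and $|\varpi|\le\gamma(\gamma+1)$, where $\varpi=\mathcal A''(0)$.

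Choose a bounded branch of $\log(-E_0)$, and treat $\kappa=\kappa(k)$ and $\kappa'$ as small complex parameters. Near the origin, the phase
$$m^{-1}\big[S-S_*+k\log(-E)-m\log(-E_0)\big]$$
converges uniformly to
$$\Phi=\tfrac18y^2-\gamma xy+\log\mathcal A(x)-p'\cdot p'+\gamma\kappa'y+\kappa(\gamma x-\tfrac12y).$$
For $\kappa=\kappa'=0$, the origin is a nondegenerate critical point, because $\varpi\ne4\gamma^2$.

The contours $\Sigma_0$ converge to the real plane $x=x_1/(2\gamma)+ix_2$, $y=x_1-i\eta_0x_2$. By (32) and (38), this plane, with $p'$ real, satisfies the hypothesis of (SP). The same bounds show that the complement of a fixed small ball contributes at most $|\mathcal N|e^{-cm}$. So, for sufficiently small $\eta$ and $|\kappa|<\eta$,
$$I_k=\mathcal N(-E_0)^m\,e^{mF(\kappa,\kappa')}\big(f(\kappa)+o(1)\big).\tag{40}$$
Here $f$ is continuous, $f(0)\ne0$, and $F$ is the critical value of the exact phase.

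The holomorphic functions $F$ converge to the critical value $F_\infty$ of $\Phi$. At the origin, $F_\infty$ and its gradient vanish. Solving the quadratic part of $\Phi$ gives, at the origin,
$$\partial_\kappa^2F_\infty=-\Gamma,\qquad\Gamma=1-\frac{\gamma^2}{4\gamma^2-\varpi},\qquad\partial_\kappa\partial_{\kappa'}F_\infty=2\gamma\,\frac{2\gamma^2-\varpi}{4\gamma^2-\varpi}.\tag{41}$$

### Step 6: The sum does not cancel

If $\gamma=1$, take $\kappa'=0$, and take $\eta$ below half the spacing of the $\kappa(k)$. Only $k=k_0$ remains. By (40), its term has modulus $|\mathcal N|e^{o(m)}$.

If $\gamma=2$, then $|\varpi|\le6$. So $\operatorname{Re}\Gamma\ge3/5$, and the mixed derivative in (41) is nonzero. By Hurwitz's theorem, we can choose $\kappa'\to0$ with $\partial_\kappa F(\kappa_0,\kappa')=0$. Put $\varrho=\ell/m$. For $k=k_0+j$,
$$m\big(F(\kappa,\kappa')-F(\kappa_0,\kappa')\big)=-\tfrac12\varrho j^2\big(\Gamma+O(|\kappa|)+o(1)\big).$$
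For small $\eta$, the exponentials of these quantities are dominated by $e^{-\varrho j^2/4}$. Also, $\kappa\to0$ whenever $\varrho j^2$ is bounded. Hence
$$\sum_{|\kappa(k)|<\eta}\frac{I_k}k=\frac{I_{k_0}}{k_0}\Big(\sum_{j\in\mathbb Z}e^{-\Gamma\varrho j^2/2}+o(1+\varrho^{-1/2})\Big).$$
The theta series never vanishes, by Jacobi's triple product. It tends to $1$ as $\varrho\to\infty$. By Poisson summation, it is asymptotic to $\sqrt{2\pi/(\Gamma\varrho)}$ as $\varrho\to0$. Its modulus is therefore at least $c(1+\varrho^{-1/2})$. So the sum over $|\kappa(k)|<\eta$ has modulus at least $|\mathcal N|e^{-o(m)}$.

In both cases, (36) and (39) give
$$|U_\xi(\zeta)|\ge e^{(1/2+o(1))\Omega}\ge1.$$
Limit configurations have $U_\xi\equiv0$, so $\beta>0$.

Finally, put $\varrho_1=\log(|\zeta|/\sqrt\beta)$, which tends to infinity. By (34) and (35), $\log\mathcal U$ increases by at most $C\Omega$ between $\varrho_1$ and $\varrho_1+d/5$. Convexity bounds its slope on $[0,1]$ by $C\Omega/d$. Since $\Omega/d\asymp\alpha\ell^2$, we conclude that $\operatorname{ind}U\le C\alpha\ell^2$. ∎
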